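# When Does the Design Hurt a Wavelet Discriminator? Exact Rate Exponents and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classifier that takes the sign of a thresholded wavelet estimate of the discriminant function and makes no correction for the design. The regression function is $\beta$-Hölder on $[0,1]^d$, the design density is $\gamma$-Hölder and bounded away from zero, and the margin exponent is $\kappa\le\min(1,d/\beta)$. For wavelets with at least $\beta$ vanishing moments we find the exact exponent of the worst-case excess risk, under the best deterministic tuning that obeys the usual consistency conditions. We also find the exact exponent for the best linear rule with an arbitrary kernel. If $d\le2$ and $\beta\kappa\le1$, thresholding is minimax up to logarithms for every $\beta$ and every $\gamma>0$, even with the Haar basis. If $d\ge3$ and $\kappa=0$, it loses a power of the sample size once $\beta$ exceeds an explicit value. For $\kappa=0$, all linear rules lose a power beyond a smaller value, in every dimension.

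KEY WORDS: Discrimination, Wavelet Shrinkage, Non-uniform Design, Minimax Rates.

## 1 Introduction

To assign an observation to one of two classes it is enough to know the sign of one function. This is the difference $\alpha$ of the two class densities, weighted by the class probabilities. Classical nonparametric rules estimate $\alpha$ by a kernel or an orthogonal series (Van Ryzin, 1966; Greblicki and Pawlak, 1982; Devroye, Györfi, and Lugosi, 1996). Chang, Kim, and Vidakovic (2003) estimated it by wavelets, regularized the estimate by shrinkage, and studied consistency.

Such rules never estimate the design density $f$, and this looks like a weakness. The function $\alpha$ contains $f$ as a factor, so in general it is no smoother than $f$. Following a warning of Kohler (2003) about regression, Chang, Kim, and Vidakovic conjectured that a very non-uniform design can make their discriminator suboptimal. Yet their univariate experiments showed no harm, and the regularized rule was always ahead of the linear one.

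In this paper we settle the question for Hölder design densities, of any positive order, that are bounded away from zero. The answer depends on the dimension. In the absence of a margin condition it is as follows.

* In dimensions one and two the conjecture is false. With a threshold of the universal order, the regularized rule is minimax up to logarithms, however smooth the regression function and however rough the design.
* From dimension three on the conjecture is true. For wavelets with enough vanishing moments we find the exact smoothness at which the loss begins.
* For linear rules it is true in every dimension, whatever the kernel or basis.

Optimal rates under smoothness assumptions go back to Marron (1983) and Yang (1999). Audibert and Tsybakov (2007) obtained them under the margin condition of Mammen and Tsybakov (1999). Their local polynomial rule needs no smoothness of the design, and neither does the multiresolution rule of Monnier (2012). Both remove the design by solving local least squares problems. Analyses of simpler rules, such as Hall and Kang (2005) and Okuno and Shimodaira (2020), assume smooth densities. For adaptive partitions, Binev, Cohen, Dahmen, and DeVore (2014) allow arbitrary designs and cover smoothness up to two. To our knowledge, the rate of the uncorrected wavelet rule under a rough design was not known. Shrinkage is known to beat linear methods on spatially inhomogeneous classes (Donoho and Johnstone, 1998). Here it does so on ordinary Hölder classes.

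Section 2 describes the model. Section 3 defines the classifiers and states the results, and Section 4 works out examples. The Appendices contain the proofs.

## 2 The Classification Problem with a Rough Design

Let $(X,Y)$ take values in $\Omega\times\{0,1\}$, where $\Omega=[0,1]^d$, and let $X$ have density $f$. Put
$$Z=2Y-1,\qquad \eta(x)=P(Y=1|X=x),\qquad q=2\eta-1,\qquad \alpha=qf .$$
The Bayes classifier is $g^*=\mathbf 1(\alpha>0)$, and its error is $L^*$. A classifier $g_n$ built from $n$ independent copies of $(X,Y)$, with error probability $L_n$, has excess risk
$$\mathcal E(g_n)=\mathbb EL_n-L^*=\int_\Omega|\alpha(x)|\,P\big(g_n(x)\ne g^*(x)\big)\,dx. \tag{1}$$

We write $|S|$ for Lebesgue measure. The norm $\|u\|_{C^s}$ is the largest of the sup norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$.

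Fix $\beta,\gamma>0$ and $0\le\kappa\le\min(1,d/\beta)$. Let $\mathcal P$ be the class of distributions with
$$\|q\|_{C^\beta}\le B,\qquad \|f\|_{C^\gamma}\le B,\qquad f\ge1/B,\qquad |\{0<|q|\le t\}|\le Bt^\kappa\quad(t>0). \tag{2}$$
The last requirement is the margin condition, and it is void for $\kappa=0$. The constant $B$ is any number larger than some $B_0(d,\beta,\gamma,\kappa)$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the distribution.

The minimax rate over $\mathcal P$ is $n^{-\rho^*}$, where
$$\rho^*=\frac{\beta(1+\kappa)}{2\beta+d}.$$
The upper bound is due to Audibert and Tsybakov (2007, Theorem 3.3). Their lower bound uses designs outside $\mathcal P$, so we adapt it in Appendix B.

## 3 Rates of Wavelet Based Classifiers

For $j\ge j_0$, let $\{\phi_{j,l}\}$ and $\{\psi_{j,l}\}$ be orthonormal bases of a multiresolution space $V_j\subset L_2(\Omega)$ and of its complement in $V_{j+1}$. We use two properties.

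* (W1) The functions of level $j$ are bounded by $C2^{jd/2}$ and supported in cubes of side $C2^{-j}$. At most $C$ of them are nonzero at any point.
* (W2) Each $V_j$ contains the polynomials of degree less than $N$, where $N\ge1$. Thus the wavelets have $N$ vanishing moments.

The Haar basis qualifies with $N=1$. Tensor products of the wavelets of Cohen, Daubechies, and Vial (1993) provide every larger $N$.

Let $\hat c_{j,l}=n^{-1}\sum_iZ_i\phi_{j,l}(X_i)$ and $\hat d_{j,l}=n^{-1}\sum_iZ_i\psi_{j,l}(X_i)$. These are unbiased for the coefficients $c_{j,l},d_{j,l}$ of $\alpha$. The *raw* classifier is $\hat g=\mathbf 1(\hat\alpha_J>0)$, where $\hat\alpha_J=\sum_l\hat c_{J,l}\phi_{J,l}$. The *regularized* classifier is $\tilde g=\mathbf 1(\tilde\alpha>0)$, where
$$\tilde\alpha=\sum_l\hat c_{J_0,l}\phi_{J_0,l}+\sum_{J_0\le j<J}\sum_lT_\lambda(\hat d_{j,l})\psi_{j,l}. \tag{3}$$
Here $T_\lambda$ is any measurable function that vanishes on $[-\lambda,\lambda]$ and satisfies $|T_\lambda(u)-u|\le\lambda$. Soft and hard thresholding are examples.

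For integers $k\ge1$ put $\theta_k=\max(\kappa,1/k)$, and define
$$\rho_W(\gamma)=\min\Big\{\rho^*,\ \min_{1\le k<\beta}\frac{(1+\theta_k)(k+\gamma)}{2(k+\gamma)+d}\Big\}. \tag{4}$$
An empty minimum is infinite. Formula (4) also makes sense at $\gamma=0$.

**Theorem 1** *(a) Let $J$ be the largest integer with $2^{Jd}\le n/\log n$, let $2^{J_0}\le\log n$, and let $\lambda=\lambda_0\sqrt{\log n/n}$. Assume that $\lambda_0$ exceeds a constant determined by $B$ and the basis. Then, for large $n$,*
$$\sup_{\mathcal P}\mathcal E(\tilde g)\le C(\log n)^3\,n^{-\rho_W(\gamma')},$$
*where $\gamma'=\gamma$ if $N\ge\beta$, and $\gamma'=0$ otherwise.*

*(b) Let $N\ge\beta$. Let $J_0\le J$ and $\lambda\ge0$ be deterministic sequences such that $J\to\infty$, $2^{Jd}/n\to0$, and either $J_0\to\infty$ or $\lambda\to0$. Then*
$$\liminf_{n\to\infty}\ n^{\rho_W(\gamma)}\sup_{\mathcal P}\mathcal E(\tilde g)>0 .$$

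**Remark.** The tuning in (a) does not use $\beta$, $\gamma$, or $\kappa$. Part (b) covers every deterministic tuning that meets the conditions of Theorem 2 in Chang, Kim, and Vidakovic (2003).

We call a rule *linear* if it has the form
$$g_n(x)=\mathbf 1\Big(\sum_{i=1}^nZ_iK_n(x,X_i)>0\Big) \tag{5}$$
for a nonrandom measurable real function $K_n$. Nothing else is assumed about $K_n$. The raw classifier is linear, and so are kernel, Fourier, and Hermite rules with deterministic smoothing parameters. Define
$$s=\min\Big\{\beta,\ \min_{1\le k<\beta}\frac{(1+\theta_k)(k+\gamma)}{1+\kappa}\Big\},\qquad \rho_L=\frac{s(1+\kappa)}{2s+d}. \tag{6}$$

**Theorem 2** *(a) If $N\ge\beta$ and $2^J\asymp n^{1/(2s+d)}$, then $\sup_{\mathcal P}\mathcal E(\hat g)\le C(\log n)^2n^{-\rho_L}$ for large $n$.*

*(b) For large $n$, every linear rule satisfies $\sup_{\mathcal P}\mathcal E(g_n)\ge c\,n^{-\rho_L}$.*

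Comparing the three exponents gives the statements of the Introduction.

**Corollary** *(a) If $d\le2$ and $\beta\kappa\le1$, then $\rho_W(\gamma)=\rho_W(0)=\rho^*$. The rule of Theorem 1(a) is then minimax up to a factor $(\log n)^3$, for every $\gamma>0$ and every $N\ge1$.*

*(b) If $d\ge3$ and $\kappa=0$, then $\rho_W(\gamma)=\rho^*$ if and only if*
$$\beta\le\beta_W=\min_{k>2\gamma/(d-2)}\frac{d(k+1)(k+\gamma)}{(d-2)k-2\gamma}.$$

*(c) If $\kappa=0$, then $\rho_L=\rho^*$ if and only if $\beta\le\beta_L=\min_{k\ge1}(k+1)(k+\gamma)/k$.*

*(d) If $\beta\kappa\le1$ and $\rho_L<\rho^*$, then $\rho_L<\rho_W(\gamma)$.*

The upper bounds and the Corollary are proved in Appendix A. Theorem 1(b) is proved in Appendix B, and Theorem 2(b) in Appendix C. We do not determine the exact logarithmic factors. Densities that vanish are not covered, and the lower bounds do not cover data-driven tuning.

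## 4 Examples

### 4.1 Example: A Zero of Order $k$

The following informal calculation shows where (4) comes from. Let $q(x)=(x_1-\frac12)^k$. Within distance $h$ of the decision boundary, a $\gamma$-Hölder design can distort $\alpha$ by $h^{k+\gamma}$. Thresholding recovers this distortion down to the scale at which $h^{k+\gamma}\asymp(nh^d)^{-1/2}$. What remains reverses the sign on a slab of width $h^{(k+\gamma)/k}$, at a cost of $h^{(k+\gamma)(1+1/k)}$.

For $d\le2$ this cost never exceeds $n^{-1/2}$ in order. For $d\ge3$ it does when $k$ is large. The main work in the upper bounds is to show that no other configuration of zeros is worse.

### 4.2 Example: No Margin Condition

Table 1 evaluates the formulas of the Corollary.

| Rule | $\gamma\downarrow0$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| Regularized, $d=1,2$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
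| Regularized, $d=3$ | 6 | 21 | 36 | 66 |
| Regularized, $d=4$ | 4 | 10 | 16 | 28 |
| Regularized, $d=6$ | 3 | 6 | 9 | 15 |
| Best linear, any $d$ | 2 | 3 | 4 | 6 |

Table 1: Largest $\beta$ for which the minimax exponent is attained, with $\kappa=0$ and $N\ge\beta$.

For instance, let $d=1$, $\gamma=1/2$, and $\beta=10$. When $q$ is a nonzero constant, estimating $\alpha$ means estimating a $\frac12$-Hölder density, and the rate for that problem is $n^{-1/4}$. The best linear classifier has exponent $3/7$. The sign of the thresholded Haar estimate has the minimax exponent $10/21$.

### 4.3 Example: Margin Exponent One

Let $\kappa=1$ and $\beta\le d$. Then $\rho_W(\gamma)=\rho_L=2s/(2s+d)$, with $s=\min(\beta,1+\gamma)$. The case $d=\beta=2$, $\gamma<1$ shows that the condition $\beta\kappa\le1$ cannot be dropped from part (a) of the Corollary.

## 5 Appendices

### 5.1 A. Proofs of the Upper Bounds

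Write $|D^jq(x)|=\max_{|v|=1}|\partial_v^jq(x)|$. We use the classical sublevel estimate (see Carbery, Christ, and Wright, 1999). If $j\ge1$ and $|w^{(j)}|\ge u$ on an interval $I$, then
$$|\{y\in I:|w(y)|\le t\}|\le C_j(t/u)^{1/j}. \tag{7}$$

The local scale $R$ below is of the kind used by Fefferman and Phong (1978). Without a margin condition, the case $k=1$ of part (a) is closely related to the estimates for roots of smooth functions in Ghisi and Gobbino (2013).

**Lemma 1** *Let $q$ satisfy (2). Let $1<b\le\beta$, $k_0=\lceil b\rceil-1$, and $R(x)=\max_{0\le j\le k_0}|D^jq(x)|^{1/(b-j)}$. For $t,u,\sigma>0$ and $1\le k\le k_0$,*

*(a) $\ |\{|q|\le t,\ |D^kq|\ge u,\ \sigma/2<R\le\sigma\}|\le C(t/u)^{1/k}\sigma^{b\kappa-1}$;*

*(b) $\ |\{|q|\le t,\ R>\sigma\}|\le C(t/\sigma^b)^{1/k_0}\sigma^{b\kappa}$, provided $t\le\sigma^b$.*

**Proof.** Note that $R\le C$. Fix a finite set $V$ of unit vectors on which no nonzero homogeneous polynomial of degree at most $2k_0$ vanishes identically. Apply this to products and use compactness. We obtain $c_1>0$ with the following property: for any two homogeneous polynomials of degree at most $k_0$, some $v\in V$ makes the modulus of each at least $c_1$ times its maximum on the unit sphere.

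Suppose that $x\in\Omega$, $\ell\le C$, and $\tau\ge\ell^b$ satisfy
$$|D^iq(x)|\le\tau\ell^{-i}\quad(0\le i\le k_0),\qquad\text{with equality for } i=j. \tag{8}$$
Let $S(x)=\{y\in\Omega:|y-x|\le c_2\ell\}$. By Taylor's formula, $\partial_v^iq$ changes by at most $Cc_2^{b-k_0}\tau\ell^{-i}$ on $S(x)$. Fix $c_2$ small. Then $|q|\le2\tau$ on $S(x)$, and
$$|\partial_v^jq(x)|\ge c_1\tau\ell^{-j}\quad\Longrightarrow\quad|\partial_v^jq|\ge\tfrac12c_1\tau\ell^{-j}\ \text{ on }S(x). \tag{9}$$
In particular, $q\ne0$ almost everywhere on $S(x)$. If $j\ge1$, applying (7) along parallel chords gives
$$|\{y\in S(x):|q(y)|\le t\}|\le C\ell^d(t/\tau)^{1/j}. \tag{10}$$

Consider any family of such balls with $\tau\le\sigma^b$. Vitali's lemma gives a countable subfamily that covers all the centers and becomes disjoint when the radii are divided by five. Up to null sets these balls lie in $\{0<|q|\le2\sigma^b\}$. Hence the subfamily satisfies
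$$\sum\ell^d\le C\sigma^{b\kappa}. \tag{11}$$

(b) Let $x$ be in the set. Take $\tau=\sigma^b$ and $\ell=\min_{1\le i\le k_0}(\tau/|D^iq(x)|)^{1/i}$. Since $|q(x)|\le\sigma^b$ and $R(x)>\sigma$, we have $\ell<\sigma$. So (8) holds with $1\le j\le k_0$, and (10) and (11) give the claim.

(a) Let $x$ be in the set. Now (8) holds with $\ell=R(x)$ and $\tau=\ell^b$. By (11), it suffices to show that the set has measure at most $C\ell^{d-1}(t/u)^{1/k}$ inside $S(x)$.

Since $u\le\tau\ell^{-k}$, we have $\ell(t/\tau)^{1/k}\le(t/u)^{1/k}$. This settles the case $t\ge\tau$. If $t<\tau$ then $j\ge1$, and for $j\le k$ the bound follows from (10).

Let $j>k$. For each $y\in S(x)$ with $|D^kq(y)|\ge u$, there is $v\in V$ that satisfies the premise of (9) and has $|\partial_v^kq(y)|\ge c_1u$. On a chord of $S(x)$ in such a direction, $\partial_v^jq$ has no zero. By Rolle's theorem, $\partial_v^kq$ takes each value at most $j-k$ times there. So $\{|\partial_v^kq|\ge c_1u\}$ meets the chord in a bounded number of intervals. Apply (7) on each interval, integrate over the chords, and sum over $v$. $\square$

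The next lemma bounds the cost of all points at which smoothing at scale $r(t)$ can reverse a value of size $t$.

**Lemma 2** *Fix $a\ge0$, $\gamma'\ge0$, and $c_0>0$, and put $\nu_k=k+\gamma'$. For $0<\varepsilon<1/2$ let $r(t)=\varepsilon t^{-a}$. Let $t_*$ solve $t=r(t)^\beta$, and let $t_k$ solve $t=r(t)^{\nu_k}$. For $q$ as in (2), define*
$$E_t=\Big\{0<|q|\le t,\ \ r(t)^\beta+\sum_{1\le k<\beta}|D^kq|\,r(t)^{\nu_k}\ge c_0t\Big\}.$$
*Then*
$$\sum_{t=1,\frac12,\frac14,\dots}t\,|E_t|\le C\Delta\log^2(1/\varepsilon),\qquad\text{where }\ \Delta=t_*^{1+\kappa}+\sum_{1\le k<\beta}t_k^{1+\theta_k}.$$

**Proof.** By the margin condition, the terms with $t\le Ct_*$ add up to $O(t_*^{1+\kappa})$. There are $O(\log(1/\varepsilon))$ other terms, because $t_*\ge\varepsilon^\beta$. We bound each of them by $C\Delta\log(1/\varepsilon)$.

For these $t$ we have $r(t)\le1$ and $r(t)^\beta\le c_0t/2$. Put $\ell_k=r(t)^{\nu_k/k}$, so that $\ell_1\le\ell_2\le\dots\le r(t)$. Then $E_t$ is covered by the sets
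$$E_{t,k}=\{0<|q|\le t,\ |D^kq|\ge u_k\},\qquad u_k=ct\ell_k^{-k},\qquad 1\le k<\beta .$$
Since $|D^kq|\le C$, the set $E_{t,k}$ is empty unless $t\le Ct_k$. For $k<b$ define
$$\Phi_k(t)=t\ell_k\,(t\ell_k^{-k})^{\frac{b\kappa-1}{b-k}}=t^{1+\kappa}\,(\ell_kt^{-1/b})^{\frac{b(1-k\kappa)}{b-k}} .$$
This is a constant multiple of a fixed power of $t$, so on any interval it is largest at an endpoint. If $k\kappa\le1$, then
$$\Phi_k(t_k)=t_k^{1+\theta_k},\qquad \Phi_k(t)\le t^{1+\kappa}\ \text{ whenever }\ell_k\le t^{1/b}. \tag{12}$$

*Case $\beta\kappa\le1$.* Take $b=\beta$. On $E_{t,k}$ we have $u_k^{1/(\beta-k)}\le R\le C$. Summing Lemma 1(a) over dyadic $\sigma$ in this range gives $t|E_{t,k}|\le C\Phi_k(t)\log(1/\varepsilon)$. At $t=t_*$ we have $\ell_k\le r(t)=t^{1/\beta}$. So (12) gives $\Phi_k\le C\Delta$ on $[t_*,Ct_k]$.

*Case $\beta\kappa>1$.* Take $k_0=\lfloor1/\kappa\rfloor$ and $b=\min(\beta,k_0+1)$. Then $k_0=\lceil b\rceil-1\ge1$ and $b\kappa>1$. Let $t'=t_*$ if $b=\beta$, and $t'=\max(t_*,t_{k_0+1})$ otherwise. Since $\theta_{k_0+1}=\kappa$, the margin condition gives $t|E_t|\le C\Delta$ for $t\le Ct'$. For larger $t$ only the sets with $k\le k_0$ occur. Moreover,
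$$\ell_{k_0}\le t^{1/b}\qquad(t\ge t'). \tag{13}$$
Indeed, $\ell_{k_0}\le r(t)\le t^{1/\beta}$ if $b=\beta$, and $\ell_{k_0}\le\ell_{k_0+1}\le t^{1/(k_0+1)}$ otherwise.

Suppose first that $t\ge t_{k_0}$. Summing Lemma 1(a) over all dyadic $\sigma\le C$ gives $t|E_{t,k}|\le Ct\ell_k$. The power function $t\ell_k$ equals $t_k^{1+\theta_k}$ at $t_k$, and it is at most $t_{k_0}^{1+\theta_{k_0}}$ at $t_{k_0}$. So it is at most $C\Delta$ on $[t_{k_0},Ct_k]$.

Suppose next that $t'\le t\le t_{k_0}$. Put $\sigma_0=(t\ell_{k_0}^{-k_0})^{1/(b-k_0)}$. Then $t/\sigma_0^b=(\ell_{k_0}/\sigma_0)^{k_0}$, and this is at most one by (13). Use Lemma 1(b) where $R>\sigma_0$. Elsewhere use Lemma 1(a) with $\sigma=\sigma_0,\sigma_0/2,\dots$. Both parts have measure at most $C\ell_{k_0}\sigma_0^{b\kappa-1}$, so $t|E_{t,k}|\le C\Phi_{k_0}(t)$. By (12) and (13), $\Phi_{k_0}\le\Delta$ at both ends of $[t',t_{k_0}]$. $\square$

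We also need a local approximation bound. Let $e(x,r)$ be the error of best uniform approximation of $\alpha$, on $\{y\in\Omega:|y-x|\le r\}$, by polynomials of degree less than $N$. With $\gamma'$ as in Theorem 1, and for $r\le C$,
$$e(x,r)\le C\Big(|q(x)|r^{\min(\gamma,1)}+r^\beta+\sum_{1\le k<\beta}|D^kq(x)|\,r^{k+\gamma'}\Big). \tag{14}$$
If $N\ge\beta$, multiply the Taylor polynomials of $q$ and $f$ at $x$ and delete the monomials of degree at least $\beta$. The deleted terms and the remainder of $q$ contribute $O(r^\beta)$. The remainder of $f$ is $O(r^\gamma)$, and it multiplies the Taylor polynomial of $q$. This gives (14). If $N<\beta$, approximate by the constant $\alpha(x)$ and write
$$\alpha(y)-\alpha(x)=(q(y)-q(x))f(y)+q(x)(f(y)-f(x)).$$

**Proof of Theorem 1(a).** The first step is the usual thresholding argument, as in Donoho, Johnstone, Kerkyacharian, and Picard (1996). There are at most $Cn$ empirical coefficients in (3). Each is a mean of variables with variance at most $B$ and modulus at most $C\sqrt{n/\log n}$. By Bernstein's inequality, if $\lambda_0$ is large, all of them are within $\lambda/2$ of their expectations with probability at least $1-C/n$. Since $\rho^*<1$, we may work on this event. There
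$$|T_\lambda(\hat d_{j,l})-d_{j,l}|\le3\min(|d_{j,l}|,\lambda).$$
The wavelet series of $\alpha$ converges uniformly. So (W1) and (W2) give, for $J_0\le m\le J$ and some $C_0\ge1$,
$$|\tilde\alpha(x)-\alpha(x)|\le C_0\lambda2^{md/2}+C\sum_{j\ge m}e(x,C2^{-j}). \tag{15}$$

We apply Lemma 2 with $r(t)=(\lambda/t)^{2/d}$. Points with $|q(x)|\le t_*$ contribute at most $Ct_*^{1+\kappa}$ to (1). Let $t/2<|q(x)|\le t$, where $t\in[t_*,1]$ is dyadic. Let $m$ be the largest integer with $C_0\lambda2^{md/2}\le t/(4B)$. Then $2^{-m}\asymp r(t)\le\lambda^{2/(2\beta+d)}$, so $m\ge J_0$ for large $n$. Also $m\le J$, because $\lambda2^{(J+1)d/2}\ge\lambda_0\ge1$.

If $x$ is misclassified, the left side of (15) is at least $|\alpha(x)|\ge t/(2B)$. Insert (14) and sum over $j$. The first term of (14) contributes $o(t)$, so $x\in E_t$ for a suitable $c_0$. Finally,
$$t_*=\lambda^{2\beta/(2\beta+d)},\qquad t_k=\lambda^{2\nu_k/(2\nu_k+d)} .$$
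Hence $\Delta\le C(\log n/n)^{\rho_W(\gamma')}$, and Lemma 2 completes the proof. $\square$

**Proof of Theorem 2(a).** Let $h=2^{-J}$. The bias of $\hat\alpha_J(x)$ is at most $Ce(x,Ch)$. Suppose it exceeds $|\alpha(x)|/2$, and let $t/2<|q(x)|\le t$. Then (14) shows that $x\in E_t$, now with $r(t)\equiv h$. Here $\Delta\le Ch^{s(1+\kappa)}$. By Lemma 2, such points contribute at most $Ch^{s(1+\kappa)}\log^2n$ to (1).

At any other point an error requires $|\hat\alpha_J(x)-\mathbb E\hat\alpha_J(x)|\ge|\alpha(x)|/2$. By Bernstein's inequality this has probability at most $2\exp(-cnh^dq(x)^2)$. Since $nh^d\asymp h^{-2s}$, these points contribute at most
$$C\sum_{t\text{ dyadic}}t^{1+\kappa}\exp(-ct^2h^{-2s})\le Ch^{s(1+\kappa)}.\qquad\square$$

**Proof of the Corollary.** In all four parts $\theta_k=1/k>\kappa$ for $k<\beta$.

(a) The terms in (4) increase with $\gamma$. At $\gamma=0$, and for $d\le2$, the $k$-th term satisfies $\frac{k+1}{2k+d}\ge\frac{\beta+1}{2\beta+d}\ge\rho^*$.

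(b) The $k$-th term is smaller than $\rho^*$ exactly when $\beta((d-2)k-2\gamma)>d(k+1)(k+\gamma)$. This inequality itself forces $k<\beta$.

(c) This is immediate from (6), since $(k+1)(k+\gamma)/k>k$.

(d) Let $s_k$ be the $k$-th term in (6). Then $\rho_L\le(1+\theta_k)(k+\gamma)/(2s_k+d)$, and $s_k>k+\gamma$. $\square$

### 5.2 B. Lower Bound for the Regularized Classifier

We use a standard consequence of Pinsker's inequality (see Tsybakov, 2009). Let two distributions $P,P'$ have $|q|,|q'|\le1/2$, and let both have design density one on a set $Q$. If an event $E$ depends only on the observations that fall in $Q$, then
$$P(E)+P'(E^c)\ge1-C\Big(n\int_Q(q-q')^2\Big)^{1/2}. \tag{16}$$

**The minimax bound.** This is Assouad's argument. Let $f=1$, $h=1/\lceil n^{1/(2\beta+d)}\rceil$, and $t=ch^\beta$. Since $\beta\kappa\le d$, there is a multiple $L\in[h,1]$ of $h$ with $L^d\asymp t^\kappa$. Split $[0,L]^d$ into cubes $Q$ of side $h$, with centers $y_Q$.

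Let $0\le\omega\le1$ be a smooth function supported in $(-\frac12,\frac12)^d$, equal to one near the origin, and having $1/2$ as a regular value. For $\sigma_Q\in\{0,1\}$ put
$$q(y)=t+\frac1{4d}\sum_{i=1}^d(y_i-L)_+^\beta-2t\sum_Q\sigma_Q\,\omega\Big(\frac{y-y_Q}h\Big).$$
These functions are bounded in $C^\beta$. For $\tau\ge t$, the set $\{|q|\le\tau\}$ has measure at most $(L+C\tau^{1/\beta})^d$. For $\tau<t$ it has measure at most $CL^d\tau/t$. Both bounds are $O(\tau^\kappa)$ for $\tau\le1$, so (2) holds.

Changing one $\sigma_Q$ turns $q=t$ into $q=-t$ on a fixed fraction of $Q$. For small $c$, the right side of (16) for this pair is at least $1/2$. Averaging (1) over the $\sigma_Q$ shows that every classifier has $\sup_{\mathcal P}\mathcal E\ge ctL^d\ge cn^{-\rho^*}$.

**Test functions.** It remains to treat the case in which the exponent in (4), or in (6), is smaller than $\rho^*$. Let $k$ attain the corresponding minimum, and write $\nu=k+\gamma$ and $\theta=\theta_k$. Then $\nu<\beta$, because $\theta\ge\kappa$. If $\kappa=1$, then $k=1$.

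For $z\in\Omega$ and a coordinate $i$, put $H_{i,z}=0$ if $\kappa\le1/k$. Otherwise put
$$H_{i,z}(y)=\Big(\sum_{l\ne i}(y_l-z_l)^2\Big)^{p/2},\qquad p=\frac{d-1}{\kappa-1/k}.$$
In the second case $0<\kappa-1/k<(d-1)/\beta$, so $d\ge2$ and $p>\beta$. Also $\kappa<1$ in that case. For a small fixed $c_*$, consider the functions
$$q(y)=A'+c_*\big(\pm(y_i-z_i)^k\pm H_{i,z}(y)\big),\qquad|A'|\le1/4 . \tag{17}$$
They satisfy $|q|\le1/2$ and are bounded in $C^\beta$.

They also satisfy the margin condition. Under Lebesgue measure, $(y_i-z_i)^k$ has density at most $C|w|^{1/k-1}$. A nonzero $H_{i,z}$ is independent of it and has density at most $C|w|^{\kappa-1/k-1}$. The convolution of these two bounds is at most $C|w|^{\kappa-1}$. In both cases, therefore, the values of $q$ fall in any interval of length $2\tau$ on a set of measure $O(\tau^\theta)$.

Finally, for small $A$ and any $z\in\Omega$,
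$$\big|\{x\in\Omega:\ c_*(|x_i-z_i|^k+H_{i,z}(x))\le A/2\}\big|\ge cA^\theta . \tag{18}$$
The condition in (18) is symmetric in $x$ and $z$.

**Proof of Theorem 1(b).** Put $\delta_n=n^{-\nu/(2\nu+d)}$, so that $n^{-\rho_W(\gamma)}=\delta_n^{1+\theta}$. It suffices to show that every subsequence has a further subsequence along which the worst-case risk is at least $c\delta_n^{1+\theta}$.

Let $z$ be the center of $\Omega$, and let
$$q_\pm(y)=c_*\big((y_1-z_1)^k+H_{1,z}(y)\big)\pm A .$$
Let $U$ be the set in (18) with $i=1$. On $U$ we have $A/2\le\pm q_\pm\le3A/2$. We will choose $A\ge c\delta_n$ and designs $\frac12\le f_\pm\le2$ such that, uniformly in $x\in U$,
$$P_+(\tilde g(x)=0)+P_-(\tilde g(x)=1)\ge c. \tag{19}$$
By (1) and (18), this proves the theorem.

For $J_0\le m\le J$ write
$$\tilde\alpha(x)=\hat\alpha_m(x)+\xi_m+F_m,\qquad F_m=\sum_{m\le j<J}\sum_lT_\lambda(\hat d_{j,l})\psi_{j,l}(x).$$
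We set $F_m=0$ for $m\ge J$. There is a constant $C_1$, depending only on the basis, such that
$$|\xi_m|\le C_1\lambda2^{md/2}\mathbf 1(m>J_0),\qquad \mathbf{Var}\,\hat\alpha_m(x)\le C_1^22^{md}/n . \tag{20}$$
We may also assume that $\hat\alpha_m(x)$ and $F_m$ depend only on the observations in $Q_m=\{y\in\Omega:|y-x|_\infty\le C_12^{-m}\}$.

Below we fix a small $\varepsilon$, and then a small $a$ depending on $\varepsilon$. Let $m_\lambda$ be the largest integer $m$ with
$$a2^{-m\nu}\ge8C_12^{md/2}(\lambda+n^{-1/2}).$$
Let $m_0\ge m_\lambda$ be the corresponding integer for $\lambda=0$. Then $2^{-m_0\nu}\asymp\delta_n$. Along a subsequence, one of three cases holds.

*Case 1: $J_0>m_0$.* Take $f_\pm=1$ and $A=c\delta_n$. The value $\tilde g(x)$ depends only on the observations in $Q_{J_0}$. The quantity $nA^2|Q_{J_0}|$ is small if $c$ is small, so (16) gives (19).

*Case 2: $J>m_\lambda$ and $n\lambda^2$ is bounded.* Take $f_\pm=1$ and $A=\delta_n$, and let $\delta=(2^{Jd}/n)^{1/2}$. Here $J\ge m_0-C$, so $\delta\ge c\delta_n$. Under $P_+$ we have $\mathbb E\hat\alpha_J(x)=q_+(x)+O(2^{-J\beta})=O(\delta)$ and $\xi_J=O(\delta)$.

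The projection kernel at $x$ has integral one and is supported in $Q_J$. Its squared $L_2$ norm is therefore at least $c2^{Jd}$, and $\mathbf{Var}\,\hat\alpha_J(x)\asymp\delta^2$. The summands of $\hat\alpha_J(x)$ are $O(\delta^2)$, and $\delta\to0$. The Berry–Esseen theorem gives $P_+(\tilde\alpha(x)\le0)\ge c$.

*Case 3: $J_0\le m_0$, and either $J\le m_\lambda$ or $n\lambda^2\to\infty$.* This is the case in which the design is used. Put
$$m=\min(J,\max(J_0,m_\lambda)),\qquad h=2^{-m},\qquad A=ah^\nu .$$
The assumptions on the tuning give $h\to0$. Since $m\le m_0$, we have $A\ge c\delta_n$. If $m>J_0$, then $m\le m_\lambda$. Hence (20) gives
$$|\xi_m|\le A/8,\qquad\mathbf{Var}\,\hat\alpha_m(x)\le(A/8)^2. \tag{21}$$
We may assume that $m=J$ for all $n$, or that $m<J$ for all $n$. In the second situation $m_\lambda\le m<J$, and so
$$\Lambda=n\lambda^2\to\infty,\qquad Ah^{d/2}\le C_2\lambda, \tag{22}$$
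where $C_2$ does not depend on $a$ or $\varepsilon$.

Let $0\le\chi\le1$ be a smooth, compactly supported function on the line. Let it vanish for $|u|\le\varepsilon/2$ and equal one for $\varepsilon\le|u|\le2C_1$. Let $\omega_0$ be a smooth probability density supported in $(0,1/4)$. Define
$$f_\pm(y)=1\mp\frac{3A\,\chi((y_1-z_1)/h)}{c_*(y_1-z_1)^k}+b_\pm\omega_0(y_1),$$
with $b_\pm$ chosen so that the integral is one. The middle term is $ah^\gamma$ times a fixed smooth function of $(y_1-z_1)/h$. Thus $\|f_\pm-1\|_{C^\gamma}\le C(\varepsilon)a\le1/2$ for small $a$, and $P_\pm\in\mathcal P$.

Let $x\in U$. Then $|x_1-z_1|=O(A^{1/k})=o(h)$. On $Q_m$ we have $H_{1,z}+A=O(A+h^p)=o(h^k)$. Consequently, on $Q_m$,
$$\alpha_\pm=q_\pm\mp3A+\zeta_\pm,\qquad|\zeta_\pm(y)|\le3A\,\mathbf 1(|y_1-z_1|\le\varepsilon h)+o(A).$$
So the design shifts $\alpha$ by $3A$ in the wrong direction, except on a thin slab. For large $n$, the $L_2(Q_m)$ norm of $\zeta_\pm$ is at most $CAh^{d/2}\sqrt\varepsilon$, with $C$ independent of $a$ and $\varepsilon$. On $Q_m$, the function $q_\pm$ is within $O(h^\beta)=o(A)$ of a polynomial of degree less than $N$. For small $\varepsilon$ it follows that
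$$\mathbb E_+\hat\alpha_m(x)\le-A,\qquad\mathbb E_-\hat\alpha_m(x)\ge A .$$
By (21) and Chebyshev's inequality,
$$P_+(\hat\alpha_m(x)+\xi_m\ge0)\le\tfrac1{49},\qquad P_-(\hat\alpha_m(x)+\xi_m\le0)\le\tfrac1{49}. \tag{23}$$
If $m=J$, this proves (19).

Let $m<J$. We show that the finer levels cannot repair the sign. If $j\ge m$ and $\psi_{j,l}(x)\ne0$, the same estimates and (22) give
$$|d_{j,l}|\le CAh^{d/2}\sqrt\varepsilon\le\lambda/2$$
for small $\varepsilon$. By Chebyshev's inequality, such a coefficient survives thresholding with probability at most $8/\Lambda$. Put $m'=m+\lceil2\log_2\Lambda\rceil$. Then
$$P_\pm(F_m\ne F_{m'})\le C\log\Lambda/\Lambda\to0 .$$
For large $n$ we have $f_\pm=1$ on $Q_{m'}$. Also $nA^2|Q_{m'}|\le C\Lambda^{1-2d}\to0$, by (22). So (16) gives
$$P_+(F_{m'}\le0)+P_-(F_{m'}>0)\ge1-o(1).$$
Together with (23), this proves (19). $\square$

### 5.3 C. Lower Bound for All Linear Rules

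Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\Omega)$. The first step removes the need for moment assumptions on the kernel.

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. For large $n$ and every measurable $K:\Omega\to\mathbb R$, there is a function $w$ with $\|w\|_2\le1$ such that*
$$\langle w,qf\rangle\le c_0n^{-1/2}\quad\Longrightarrow\quad P\Big(\sum_iZ_iK(X_i)\le0\Big)\ge c_0$$
*for all distributions with $1/2\le f\le2$ and $|q|\le1/2$.*

**Proof.** If $|\{K\ne0\}|\le1/n$, the sum vanishes with probability at least $(1-2/n)^n$, and $w=0$ works. Otherwise multiply $K$ by a positive constant so that $n\int\min(K^2,1)=1$. Put $w=\sqrt nK\mathbf 1(|K|\le1)$ and $v=\|w\|_2^2$. Then $n|\{|K|>1\}|=1-v$.

Call the $i$-th term large if $|K(X_i)|>1$. Condition on which terms are large and on their values, and suppose that there is at most one. The sum $S$ of the other terms is a sum of independent variables bounded by one. Under the premise, its mean is at most $2c_0$. Its variance lies in $[v/4,4v]$, since $\mathbf{Var}(Z|X)\ge3/4$. Its fourth central moment is at most $C$.

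Let $v\ge1/32$. With probability at least $c$ there is no large term. Hölder's inequality gives $\mathbb E(S-\mathbb ES)_-=\frac12\mathbb E|S-\mathbb ES|\ge c$. The Paley–Zygmund inequality then gives $P(S\le\mathbb ES-c')\ge c'$ for an absolute $c'>0$. This suffices when $2c_0\le c'$.

Let $v<1/32$. With probability at least $c$ there is exactly one large term, and it is less than $-1$. If $c_0\le1/4$, Chebyshev's inequality gives $P(S>1)\le16v<1/2$. Decreasing $c_0$ if necessary completes the proof. $\square$

**Proof of Theorem 2(b).** By the minimax bound we may assume $s<\beta$. Let $k,\nu,\theta$ be as in Appendix B, so that $\nu(1+\theta)=s(1+\kappa)$. Let $h=2^{-m}\asymp n^{-1/(2s+d)}$. Put $t=ah^s$ and $A=ah^\nu$, where $a$ is a small constant. Then
$$t^{1+\kappa}\asymp A^{1+\theta}\asymp n^{-\rho_L}.$$
We construct two priors on $\mathcal P$. For each fixed $x$ we show that the integrand of (1) has mean at least $cn^{-\rho_L}$ under one of them. Averaging the two priors and integrating over $x$ then proves the theorem.

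*First prior.* Let $f=1$ and $q(y)=t\pm c_*|y-z|^{d/\kappa}$, with a fair sign and with $z$ uniform on $\Omega$. For $\kappa=0$ let $q=t$. These functions are bounded in $C^\beta$, since $d/\kappa\ge\beta$. The margin condition holds because $|y-z|^{d/\kappa}$ has density at most $Cu^{\kappa-1}$ at $u>0$. We decrease $c_*$ if necessary so that $|q|\le1/2$.

*Second prior.* Let $\chi_0$ be smooth, equal to one on $[-5,5]^d$, and supported in $(-8,8)^d$. Fix an integer $j_1$ with $2^{j_1}\sqrt d\le1$. We call *atoms* the functions
$$2^{-(m-j)\nu/2}\,(1+|\omega|)^{-\gamma-d-2}\,2^{-j\gamma}\,\chi_0(2^jy-l)\cos\big(\tfrac\pi8\,\omega\cdot(2^jy-l)\big),$$
where $j_1\le j\le m$ and $l,\omega\in\mathbb Z^d$, together with their analogues with a sine.

Let $u=c_3\sum_b\pm b$, summed over all atoms with independent fair signs. For fixed $j$ and $\omega$ the supports have bounded overlap, and the weights make the sum over $j$ and $\omega$ converge in $C^\gamma$. So for a small constant $c_3$ we always have $\|u\|_{C^\gamma}\le1/4$. Put
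$$f=\frac{1+u}{\int(1+u)},\qquad q=A+G,\qquad G(y)=c_*\big(e_1(y_i-z_i)^k+e_2H_{i,z}(y)\big).$$
The coordinate $i$, the point $z\in\Omega$, and the signs $e_1,e_2$ are uniform and independent of each other and of $u$.

Now fix $x$. Let $w$ be given by Lemma 3 for $K_n(x,\cdot)$, and let $\mu=\langle w,1\rangle$.

*Suppose that $t\mu\le c_0n^{-1/2}$.* Use the first prior. For every $z$, one of the two signs gives $\langle w,q\rangle\le t\mu$. The rule then assigns $x$ to class 0 with probability at least $c_0$. For $z$ in a set of measure at least $ct^\kappa$, we have $q(x)\ge t/2$ for both signs. The mean of the integrand is therefore at least $ct^{1+\kappa}$.

*Suppose that $t\mu>c_0n^{-1/2}$.* Then $\mu\ge(c/a)h^{d/2}$, with $c$ independent of $a$. Let $\chi$ be smooth on $\mathbb R^d$, equal to one for $|y|\le1$ and to zero for $|y|\ge2$. Put
$$W_i(y)=\big(\chi(y/2)-\chi(y)\big)\frac{y_i^k}{\sum_ly_l^{2k}} .$$
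For $y,\zeta\in\Omega$, telescoping gives
$$1=\chi\big(2^m(y-\zeta)\big)+\sum_{i=1}^d(y_i-\zeta_i)^k\,v_i(y),\qquad v_i(y)=\sum_{j=j_1}^m2^{jk}W_i\big(2^j(y-\zeta)\big). \tag{24}$$

The translates of $W_i$ by vectors in $[0,1)^d$ are supported in $[-5,5]^d$. Their Fourier coefficients on $(-8,8)^d$ decay faster than any power, uniformly in the translation. Expand them and multiply by $\chi_0$. This writes $v_i$ as a combination of atoms whose coefficients have absolute sum at most
$$C\sum_{j\le m}2^{j\nu}2^{(m-j)\nu/2}\le Ch^{-\nu}.$$

Take the inner product of (24) with $w$. The first term on the right contributes at most $Ch^{d/2}$, which is at most $\mu/2$ for small $a$. So for every $\zeta$ there are a coordinate $i$ and an atom $b$ with
$$|\langle w,(y_i-\zeta_i)^kb\rangle|\ge c_4h^\nu\mu, \tag{25}$$
where $c_4$ does not depend on $a$.

It follows that there is one coordinate $i$ such that, for every $\zeta_i\in[0,1]$, some atom satisfies (25). Otherwise we could pick an exceptional $\zeta_i$ in each coordinate and contradict the previous statement. The second prior selects this $i$ with probability $1/d$.

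Fix this $i$ and any $z$. Reversing the sign of the atom in (25) shows that, with probability at least $1/2$,
$$|\langle w,(y_i-z_i)^ku\rangle|\ge c_3c_4h^\nu\mu .$$
This event is unchanged when $u$ is replaced by $-u$. On it, some choice of $e_1,e_2$ gives $\langle w,Gu\rangle\le-c_*c_3c_4h^\nu\mu$. If $a\le c_*c_3c_4$, then
$$\langle w,(A+G)(1+u)\rangle+\langle w,(A-G)(1-u)\rangle=2A\mu+2\langle w,Gu\rangle\le0 .$$
So at least one of the eight equally likely sign patterns of $(e_1,e_2,\pm u)$ has $\langle w,qf\rangle\le0$.

Given $i$ and $z$, the premise of Lemma 3 therefore holds with prior probability at least $1/16$. By (18), for $z$ in a set of measure at least $cA^\theta$ we have $q(x)\ge A/2$ for all signs. The mean of the integrand under the second prior is at least $cA^{1+\theta}$. $\square$
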